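# Sharp Regularity of the Minimal Probability of Ruin When Net Consumption Changes Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual invests without constraints in a Black–Scholes market to minimize the probability of ruin before an independent exponential time of death. Her consumption net of income is a one-dimensional diffusion with Lipschitz coefficients and positive volatility at zero. We show that the regularity of the minimal probability of ruin is governed by an exponent $\kappa$ that depends only on the correlation $\rho$ between net consumption and the stock. With zero net consumption and small wealth $w$, her best chance of avoiding ruin is of order $w^{\kappa/3}$. Wherever net consumption has positive volatility, the minimal probability of ruin is locally Hölder continuous, of order $\kappa/3$ in wealth and $\kappa$ in net consumption. Both orders are sharp at the origin. The exponent solves a nonlinear eigenvalue problem. It decreases strictly and continuously in $|\rho|$, from the root of a confluent hypergeometric equation (numerically $0.488$) to exactly $1/3$. As a consequence, an integrated Brownian motion to which one may add a stochastic integral against a $\rho$-correlated Brownian motion has optimal persistence exponent $\kappa/2$. This is below the classical value $1/4$ for every $\rho$, and it equals $1/6$ when $|\rho|=1$.

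**MSC 2020 Classification:** Primary 93E20, 91G10; Secondary 60J60, 35B65.

**JEL Classification:** Primary G11; Secondary C61.

## 1. Introduction and Motivation

This paper determines the Hölder regularity of the minimum probability of lifetime ruin when the individual's income may exceed her spending. We call this ruin problem Problem 1.

Bayraktar and Young (2011) let consumption follow a geometric Brownian motion. They show, through a dual game of stopping and control, that the minimum probability of ruin is a classical solution of its Hamilton–Jacobi–Bellman (HJB) equation. They also remark that consumption may be read as net of income. However, if one subtracts even a constant pension from their consumption rate, the difference changes sign. The state space then has a *break-even point*, at which both wealth and net consumption vanish. On one side of this point, an individual with almost no wealth is ruined at once. On the other side, she starts to save. We ask what a small amount of wealth is worth at this point, and how much the stock market can add to it.

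The answer is a power law whose exponent $\kappa$ depends only on the correlation between net consumption and the stock. The interest rate, the risk premium, the hazard rate and the drift of consumption affect only the constants. We prove matching upper and lower bounds near the break-even point, and we show that $\kappa$ gives the optimal Hölder regularity.

Two other problems accompany Problem 1. In Problem 2, the individual maximizes the probability of remaining solvent until a fixed time. Its simplest case is a controlled version of the persistence problem for integrated Brownian motion. Problem 3 is the nonlinear eigenvalue problem that defines $\kappa$. We solve it by gluing together two ordinary differential equations of the type that Bayraktar and Young obtain from their dimension reduction.

Young (2004) minimizes the probability of lifetime ruin under constant or proportional consumption. Bayraktar, Moore, and Young (2008) approximate the solution under random consumption, and Bayraktar, Hu, and Young (2011) treat stochastic volatility. Net consumption is positive in these papers. In Browne (1995), the cumulative cash flow is a Brownian motion with drift, so there is no rate to serve as a second state variable. Duffie et al. (1997) study utility maximization with positive stochastic income. Our boundary condition on the saving side is of the same kind as theirs.

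Without investment, the behavior at the break-even point is well understood. An integrated Brownian motion started at $w$ with zero velocity stays positive until a large time $T$ with probability asymptotic to a multiple of $w^{1/6}T^{-1/4}$. See McKean (1963), Goldman (1971), Sinai (1992), Isozaki and Watanabe (1994), and the survey by Aurzada and Simon (2015). Groeneboom, Jongbloed, and Wellner (1999) study the associated harmonic function. In kinetic theory, the break-even point corresponds to the grazing set. Hwang, Jang, and Velázquez (2014) prove Hölder continuity there of all orders below $1/6$ in position and $1/2$ in velocity, and Kim and Weidner (2026) reach the sharp order. Those equations are linear. We show that control changes these exponents, even if the stock is uncorrelated with consumption and earns no premium.

Nonlinear eigenvalues also give the decay rates for martingales with bounded controlled volatility; see Armstrong and Trokhimtchouk (2010) and Armstrong and Zeitouni (2016). We borrow their idea of bending a self-similar solution into strict sub- and supersolutions. Our operator is degenerate and our control is unbounded, so we construct that solution directly. Jansons and Metcalfe (2007) study a different control problem for integrated Brownian motion, motivated by coupling. To our knowledge, the exponents found here are new.

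Section 2 states the three problems and our theorems. Section 3 contains the proofs, beginning with an outline in Section 3.1. Section 4 concludes.

## 2. Three Related Problems

We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The letter $C$ denotes a positive constant that may change from line to line.

### 2.1. Probability of Lifetime Ruin with Net Consumption of Either Sign

Let $B^c$ and $B^S$ be standard Brownian motions with correlation $\rho\in[-1,1]$, and let $\{\mathcal F_t\}$ be their augmented filtration. Net consumption follows
$$dc_t=a(c_t)\,dt+b(c_t)\,dB^c_t,\qquad c_0=c\in\mathbb R .$$
**We assume throughout that $a$ and $b$ are Lipschitz and that $b(0)>0$.** For example, if spending is a geometric Brownian motion and the individual receives a pension at a constant rate $A>0$, then $a(c)$ and $b(c)$ are multiples of $c+A$. Ornstein–Uhlenbeck processes are also covered.

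The riskless rate is $r\ge0$, and the stock has drift $\mu\in\mathbb R$ and volatility $\sigma>0$. If the amount $\pi_t$ is held in the stock, then wealth satisfies
$$dW_t=\big(rW_t+(\mu-r)\pi_t-c_t\big)\,dt+\sigma\pi_t\,dB^S_t,\qquad W_0=w>0 .$$
A strategy $\pi$ is admissible if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$.

Let $\tau_0=\inf\{t\ge 0:W_t\le0\}$. The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and independent of the Brownian motions. Define
$$\psi(w,c)=\inf_\pi\mathbb P(\tau_0<\tau_d)=\inf_\pi\mathbb E\big[e^{-\lambda\tau_0}\big].$$

Let $\kappa=\kappa(|\rho|)\in[1/3,1/2)$ be the exponent of Theorem 2.3 below, and set
$$H(w,c)=\begin{cases}(w^{1/3}+|c|)^{\kappa},&c\le0,\\[2pt] w\,(w^{1/3}+c)^{\kappa-3},&c\ge0.\end{cases}$$
The following theorem is our main result.

**Theorem 2.1.**

*(i) There is $\delta_0>0$ such that $1-\psi(w,c)\asymp H(w,c)$ for $0<w\le\delta_0$ and $|c|\le\delta_0$. In particular, $1-\psi(w,0)\asymp w^{\kappa/3}$ for small $w$.*

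*(ii) Let $I$ be a compact interval on which $b>0$. Then there is a constant $C$ such that, for all $w,w'>0$ and $c,c'\in I$,*
$$|\psi(w,c)-\psi(w',c')|\le C\big(|w-w'|^{\kappa/3}+|c-c'|^{\kappa}\big).$$
*If $0$ is interior to $I$, then neither exponent can be increased.*

*Proof.* Part (i) is proved in Section 3.3 and part (ii) in Section 3.4. ∎

### 2.2. Probability of Remaining Solvent until a Fixed Time

In the same model, define $v_T(w,c)=\sup_\pi\mathbb P(\tau_0>T)$.

**Theorem 2.2.**

*(i) For each $T>0$, we have $v_T(w,c)\asymp H(w,c)$ for $0<w\le\delta_0$ and $|c|\le\delta_0$, with constants that depend on $T$.*

*(ii) Let $B$ and $B'$ be standard Brownian motions with correlation $\rho$. Then, for $T\ge1$,*
$$\sup_\pi\ \mathbb P\Big(1+\int_0^tB_s\,ds+\int_0^t\pi_s\,dB'_s>0\ \text{ for all }t\le T\Big)\asymp T^{-\kappa(|\rho|)/2}.$$

*Proof.* See Section 3.3. ∎

With $\pi\equiv0$, the probability in (ii) is of order $T^{-1/4}$. Since $\kappa<1/2$, fair bets improve it by an unbounded factor, even when $\rho=0$.

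### 2.3. A Nonlinear Eigenvalue Problem

For $\rho\in[0,1]$ and $p\in\mathbb R$, let
$$\mathcal L^ph=h_{xx}+2\rho p\,h_{wx}+p^2h_{ww}+x\,h_w .$$
The variable $x$ represents net income. A *profile of degree $\kappa$* is a function $h\in\mathcal C^2((0,\infty)\times\mathbb R)$ with $h>0$ and $h_w>0$ that satisfies
$$\sup_{p\in\mathbb R}\frac{\mathcal L^ph}{1+p^2}=0,\qquad h(t^3w,tx)=t^\kappa h(w,x)\quad(t>0),\tag{2.1}$$
and
$$\lim_{w\downarrow0}\frac{h(w,x)}{h_w(w,x)}=\frac{(x^+)^3}{\kappa(1-\kappa)}\qquad(x\ne0).\tag{2.2}$$

The denominator in (2.1) accounts for arbitrarily large positions. For $\rho=0$, the equation reads $\max(\mathcal L^0h,\,h_{ww})=0$. For $x<0$, condition (2.2) expresses ruin at zero wealth. For $x>0$, it says that $\mathcal L^0h=0$ at zero wealth, where the individual can save but cannot invest.

**Theorem 2.3.** *For each $\rho\in[0,1]$, there is exactly one $\kappa=\kappa(\rho)$ in $[1/3,1/2]$ for which a profile exists. The profile is unique up to a positive factor. The function $\kappa(\cdot)$ is continuous and strictly decreasing, with $\kappa(0)<1/2$ and $\kappa(1)=1/3$.*

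The two extreme cases are explicit. Let $U$ be Tricomi's confluent hypergeometric function, and let $F_\kappa$ be the solution on $\mathbb R$ of
$$F''+\tfrac13\,\xi\,(\kappa F-\xi F')=0\tag{2.3}$$
that equals $U(-\kappa/3,\,2/3,\,\xi^3/9)$ for $\xi>0$.

**Theorem 2.4.**

*(i) For $\rho=1$, the profile is*
$$h(w,x)=\tfrac38\,k^{-2/3}(k+x),\quad\text{where } k>\max(-x,2x)\text{ solves }(k+x)(k-2x)^2=24w.\tag{2.4}$$

*(ii) Let $\xi_\kappa=-\big((3-\kappa)(4-\kappa)\big)^{1/3}$. Then $\kappa(0)$ is the only root in $[1/3,1/2]$ of*
$$\xi_\kappa F_\kappa'(\xi_\kappa)+(3-\kappa)F_\kappa(\xi_\kappa)=0.\tag{2.5}$$
*For $\rho=0$, the profile equals $w^{\kappa/3}F_\kappa(x/w^{1/3})$ when $x\ge\xi_\kappa w^{1/3}$, and it is a multiple of $w|x|^{\kappa-3}$ elsewhere.*

*Proof of Theorems 2.3 and 2.4.* See Section 3.2 and the end of Section 3.3. ∎

Numerical evaluation of (2.5) gives $\kappa(0)\approx0.488$. No proof uses this value.

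### 2.4. Relationship among the Three Problems

We use the following normalization in the rest of the paper. Choose the monetary unit so that $b(0)=\sqrt2$, which changes $H$ only by bounded factors. Let $X=-c$ and $p=\pm\sigma\pi/\sqrt2$, with the minus sign when $\rho\ge0$. From now on, write $\rho$ for $|\rho|$. The generator of $(W,X)$ is then
$$\mathcal A^p=\hat b^2\,\partial_{xx}+2\rho\hat b\,p\,\partial_{wx}+p^2\partial_{ww}+\hat a\,\partial_x+(x+rw+\theta p)\,\partial_w ,$$
where $\hat a(x)=-a(-x)$, $\hat b(x)=b(-x)/\sqrt2=1+O(|x|)$ and $\theta=\pm\sqrt2(\mu-r)/\sigma$.

Under the scaling $(w,x,p)\mapsto(t^3w,tx,t^2p)$ with $t\downarrow0$, the leading part of $\mathcal A^p$ is $\mathcal L^p$. This is why only $\rho$ enters the exponent.

On either side of $x=0$, the substitution $h=|x|^\kappa f(z)$ with $z=w/|x|^3$ turns (2.1), for $\rho>0$, into
$$\kappa(1-\kappa)f=(\tilde rz+\operatorname{sgn}x)f'+9(1-\rho^2)z^2f''-\rho^2(3-\kappa)^2\frac{(f')^2}{f''},$$
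where $\tilde r=12-6\kappa-6\rho^2(3-\kappa)$. For $x<0$, this has the form of the equation in Theorem 2.2 of Bayraktar and Young (2011). The exponent $\kappa$ is the value for which the solutions on the two sides fit together.

The exponent $1/3$ has a simple interpretation. Consider the model with generator $\mathcal L^p$ and $\rho=1$. Let $k_0$ be the root in (2.4), and set
$$k_t=\max\big(k_0,\ 2\max_{s\le t}X_s\big),\qquad W_t=\tfrac1{24}(k_t+X_t)(k_t-2X_t)^2 .$$
By Itô's formula, $W$ is the wealth generated by $p_t=(4X_t^2-k_t^2)/8$. It touches zero without crossing when $k_t$ increases, which an arbitrarily small reserve makes harmless. It becomes negative only when $X_t<-k_t$.

Thus, once $k_t$ has begun to increase, *the individual stays solvent until her net consumption reaches twice her best net income so far.* This is a stopping rule of the type of Azéma and Yor (1979). Under it, the running maximum of $X$ climbs from $m_1$ to $m_2$ with probability $\exp\big(-\int_{m_1}^{m_2}\frac{dm}{3m}\big)=(m_1/m_2)^{1/3}$.

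In this example, the dual variable $h_w=k^{-8/3}$ decreases only when wealth is zero, as in the borrowing-constrained problems of He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998).

## 3. Proofs of Theorems 2.1–2.4

### 3.1. Scheme for the Proofs

1. Reduce (2.1) to a first-order equation, and solve it on each side of $x=0$ (Lemma 3.1).
2. Show that a profile exists exactly when a mismatch $M(\kappa,\rho)$ at $x=0$ vanishes (Lemma 3.2 and Proposition 3.3).
3. Use the cases $\rho=0$ and $\rho=1$ to show that $M(\cdot,\rho)$ always has a zero (Proposition 3.4).
4. Show that any profile is comparable to $1-\psi$ and $v_T$ near the origin (Lemma 3.5, Propositions 3.6 and 3.7). This also shows that the zero is unique.
5. Deduce the Hölder estimates by letting a poorer individual imitate a richer one (Lemma 3.8, Propositions 3.9 and 3.10).

### 3.2. Construction of the Profile

Let $\kappa\in[1/3,1/2]$ and $\rho\in[0,1]$, and put $n=3-\kappa$ and $\Lambda=\kappa(1-\kappa)$. Suppose that $h\in\mathcal C^2$ has the homogeneity in (2.1), with $h>0$ and $h_w>0$. For $x\neq0$, let $s=\operatorname{sgn}x$, $z=w/|x|^3$ and $\xi=x/w^{1/3}$. Write $h=|x|^\kappa f(z)$, and define
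$$Q=\frac f{f'}=\frac{h}{|x|^3h_w},\qquad\gamma=-\frac{wh_{ww}}{h_w},\qquad R=\frac{\kappa Q}z-3,$$
$$Y=(1-\kappa)R-\xi^3=\frac{\Lambda Q-s}z-3(1-\kappa).$$
Euler's identities give
$$xh_x=\kappa h-3wh_w=Rwh_w,\qquad xh_{wx}=(3\gamma-n)h_w,\qquad xh_{xx}=(\kappa-1)h_x-3wh_{wx}.\tag{3.1}$$
Hence, with $p=qw/x$,
$$\mathcal L^ph=\frac{wh_w}{x^2}\Big[3(n-3\gamma)-Y-2\rho(n-3\gamma)q-\gamma q^2\Big].\tag{3.2}$$

It follows that the differential equation in (2.1) is equivalent to $\gamma=G(Y)$, with $G$ defined as follows. If $\rho=0$, then $G(Y)=(n/3-Y/9)^+$. If $\rho>0$, then $G(Y)$ is the positive root $\gamma$ of
$$Y=3(n-3\gamma)+\rho^2\frac{(n-3\gamma)^2}\gamma=\frac{\rho^2n^2}\gamma+3n(1-2\rho^2)-9(1-\rho^2)\gamma .\tag{3.3}$$
The right side is strictly decreasing in $\gamma$. The root exists for every $Y$ if $\rho<1$. If $\rho=1$, it exists for $Y>-3n$ and equals $n^2/(Y+3n)$.

Equation (3.3) and the implicit function theorem give the following properties, uniformly in $(\kappa,\rho)$.

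* **(G1)** $G$ is nonincreasing in $Y$ and nondecreasing in $\rho$. For $Y\ge-n$, it is jointly continuous, Lipschitz in $Y$ and at most $n/2$. Also, $n-3G(Y)$ has the sign of $Y$.
* **(G2)** Near $Y=0$, we have $n-3G(Y)=Y/3-Y^2G_2(Y)$, where $G_2$ is analytic and nondecreasing in $\rho$.
* **(G3)** For large $Y$, $G$ is an analytic function of $1/Y$, and $G(Y)=\rho^2n^2/Y+O(Y^{-2})$.

Since $Q'=1+\gamma Q/z$, conditions (2.1) and (2.2) become, for $x\ne0$,
$$Q'=1+\frac{Q\,G(Y)}z\quad(z>0),\qquad Q(0+)=\begin{cases}0,&s=-1,\\ 1/\Lambda,&s=+1.\end{cases}\tag{3.4}$$

**Lemma 3.1.** *For $s=\pm1$, problem (3.4) has a unique positive solution $Q_\pm$ on $(0,\infty)$, and this solution is continuous in $(z,\kappa,\rho)$. Along $Q_-$ we have $Y>-n$, and along $Q_+$ we have $Y\ge0$. For $z>0$, $Q_+$ is nondecreasing in $\rho$ and $Q_-$ is strictly increasing in $\rho$. Finally, $Q_-$ is analytic at $0$, with*
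$$Q_-(z)=z+\tfrac12\rho^2n^2z^2+O(z^3).\tag{3.5}$$

*Proof.* By (G3), $G(Y)/z$ is an analytic function of $(z,Q)$ near any point $(0,Q_0)$ with $\Lambda Q_0>s$. The initial value problem is therefore regular at such points.

For $s=-1$, this gives local existence, uniqueness and (3.5). Since $Q'\ge1$, we have $Q\ge z$, and so $R\ge-n$ and $Y>-n$. By (G1), the solution is global and depends continuously on the parameters. By (3.5), it is strictly increasing in $\rho$ for small $z$. The comparison theorem for ordinary differential equations preserves this strict order.

For $s=+1$ and $\eta>0$, let $Q^\eta$ be the solution with $Q^\eta(0)=e^\eta/\Lambda$. The function $zY=\Lambda Q-1-3(1-\kappa)z$ is initially positive. At any of its zeros we have $G=n/3$, so its derivative there is $n/(3z)>0$. It therefore has no first zero, and $Y>0$ throughout. As above, $Q^\eta$ is global, continuous in the parameters and nondecreasing in $\rho$.

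The right side of
$$(\log Q)'=\frac1Q+\frac{G(Y)}z$$
is decreasing in $Q$. Hence $|\log Q-\log\tilde Q|$ is nonincreasing in $z$ for any two positive solutions $Q$ and $\tilde Q$. This proves uniqueness, and it gives $|\log Q^\eta-\log Q^{\eta'}|\le|\eta-\eta'|$. Thus $\log Q^\eta$ converges as $\eta\downarrow0$, uniformly in $(z,\kappa,\rho)$. The limit defines $Q_+$, which inherits the stated properties. ∎

We now use $Q_-$ for $\xi<0$ and $Q_+$ for $\xi>0$, and we regard $R$ as a function of $\xi$. Set $\beta=R/\xi$. By (3.1), $\beta=h_x/(w^{2/3}h_w)$.

**Lemma 3.2.** *We have $\beta>0$ for $\xi\ne0$. The limits $\beta(0\pm)$ exist, and*
$$M(\kappa,\rho):=\beta(0-)-\beta(0+)$$
*is jointly continuous and strictly decreasing in $\rho$.*

*Proof.* Since $\xi\partial_\xi=-3z\partial_z$, equation (3.4) reads
$$\xi R_\xi=(R+3)\big(n-3G(Y)\big)+\kappa R,\tag{3.6}$$
and $R+3>0$.

For $\xi>0$, the inequality $Y\ge0$ gives $R>0$ and $\xi R_\xi\ge\kappa R$. Hence $R\le R(1)\xi^\kappa$ on $(0,1]$.

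For $\xi<0$, we have $R\to-n$ as $\xi\to-\infty$. At a first zero of $R$ we would have $Y=-\xi^3>0$, and then $R_\xi<0$ by (3.6), which is impossible. So $-n\le R<0$.

If $-1\le\xi<0$ and $|R|>2|\xi|^\kappa$, then $Y<0$, and (3.6) shows that $|R|/|\xi|^\kappa$ is locally nondecreasing in $|\xi|$. Since $|R(-1)|\le3$, it follows that $|R|\le3|\xi|^\kappa$ on $[-1,0)$.

We have shown that $0<\beta\le C|\xi|^{\kappa-1}$ for $0<|\xi|\le1$, uniformly in the parameters. In particular, $Y\to0$ uniformly as $\xi\to0$. By (G2), there is $\xi_1>0$ such that, for $0<|\xi|\le\xi_1$, equation (3.6) becomes
$$\beta'=\tfrac13\beta y-\xi-(3+\xi\beta)\,y^2G_2(\xi y),\qquad y=(1-\kappa)\beta-\xi^2.\tag{3.7}$$
Thus $|\beta'|\le C(1+\beta^2)\le C(1+|\xi|^{\kappa-1}\beta)$. Because $|\xi|^{\kappa-1}$ is integrable, Gronwall's inequality bounds $\beta$, and hence $\beta'$, uniformly in the parameters. The limits therefore exist and are continuous in $(\kappa,\rho)$.

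By Lemma 3.1, $\beta(0+)$ is nondecreasing in $\rho$, and $\beta(-\xi_1)$ is strictly decreasing in $\rho$. The right side of (3.7) is regular at $\xi=0$ and nonincreasing in $\rho$. The strict order at $-\xi_1$ therefore persists up to $\xi=0$. ∎

**Proposition 3.3.** *A profile of degree $\kappa$ exists if and only if $M(\kappa,\rho)=0$. It is then unique up to a positive factor, and $h_x>0$.*

*Proof.* For a profile, Lemma 3.1 gives $Q=Q_\pm$, and $\beta=h_x/(w^{2/3}h_w)$ is continuous across $x=0$. So $M=0$. Moreover, if we write $h=w^{\kappa/3}F(\xi)$, then
$$\frac{F'}F=\frac{\kappa\beta}{3+\xi\beta},\tag{3.8}$$
which determines $h$ up to a factor.

Conversely, suppose that $M=0$. Then $\beta$ is an analytic solution of (3.7) across $\xi=0$. If $\beta(0)$ were zero, then (3.7) would give $\beta'(0)=0$ and $\beta''(0)=-1$, contradicting $\beta>0$ for $\xi\ne0$. So $\beta>0$ on $\mathbb R$.

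Define $F>0$ by (3.8), and let $h=w^{\kappa/3}F(\xi)$. Then $h\in\mathcal C^2$, $h_x>0$ and $wh_w/h=\kappa/(R+3)=z/Q_\pm$. Hence (2.1) and (2.2) hold for $x\neq0$. At $x=0$ we have $\gamma=n/3>0$, so (2.1) holds there by continuity. ∎

**Proposition 3.4.**

*(i) For $\rho=1$, formula (2.4) defines a profile of degree $1/3$.*

*(ii) $M(\kappa,0)$ has the sign of the left side of (2.5). If it vanishes, the profile is the one described in Theorem 2.4(ii). Also, $M(1/2,0)<0$.*

*(iii) For every $\rho<1$, $M(\cdot,\rho)$ has a zero in $(1/3,1/2)$.*

*Proof.* (i) Regard $w=(k^3-3k^2x+4x^3)/24$ and $h$ as functions of $(k,x)$. Then
$$\partial_kw=\tfrac18k(k-2x)>0,\qquad\partial_kh=\tfrac18k^{-5/3}(k-2x).$$
So $k$ is a smooth function of $(w,x)$, and we have $h_w=k^{-8/3}$ and $h_{ww}<0$.

Along a curve of constant $k$, we have $dw/dx=p:=(4x^2-k^2)/8$ and $d^2w/dx^2=x$. Since $h_w$ is constant on this curve, $h_{wx}+ph_{ww}=0$, so $p$ maximizes $\mathcal L^ph$. The maximum is the second derivative of $h$ along the curve. It vanishes because $h$ is affine in $x$ there.

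Finally, $h/h_w=\frac38k^2(k+x)$. As $w\downarrow0$, this tends to $0$ if $x<0$ and to $\frac92x^3$ if $x>0$, which is (2.2).

(ii) Let $\rho=0$. The equation $\mathcal L^0\big(w^{\kappa/3}F(\xi)\big)=0$ is (2.3). Kummer's transformation and the integral representation of $U$ (Olver et al. 2010, Chapter 13) show that, for $x>0$, the function $w^{\kappa/3}F_\kappa(\xi)$ is a positive multiple of
$$\int_0^\infty(x^3+9wt)^{\kappa/3}\,t^{-(2+\kappa)/3}e^{-t}\,dt .$$
This function is increasing and concave in $w$, and it has $f'(0)/f(0)=\Lambda$. It therefore corresponds to $Q_+$. The same formula gives $F_\kappa(0)>0$.

For $s=-1$, the function $Q=z$ solves (3.4) as long as $Y\ge3n$, that is, for $z\le z_0:=1/(n(4-\kappa))$. At any zero of
$$z(Y-3n)=\Lambda Q+1-(12-6\kappa)z,$$
the derivative of this expression is $\Lambda-12+6\kappa<0$. So $Y<3n$ for all $z>z_0$.

Let $F_->0$ solve (3.8) on $(-\infty,0]$. We have just shown that $F_-$ is a multiple of $|\xi|^{-n}$ for $\xi\le\xi_\kappa$, and that it solves (2.3) on $[\xi_\kappa,0]$. The Wronskian $F_\kappa F_-'-F_\kappa'F_-$ has constant sign on that interval. At $0$, it equals $\frac\kappa3F_\kappa F_-\,M(\kappa,0)$. At $\xi_\kappa$, it equals $F_-\,(\xi_\kappa F_\kappa'+nF_\kappa)/|\xi_\kappa|$. This proves the first two claims.

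For $\kappa=1/2$ and $\xi<0$, Kummer's connection formulas give
$$F_{1/2}(\xi)=\tfrac16\,e^{-t}\,U(5/6,\,2/3,\,t),\qquad t=-\xi^3/9 .$$
Up to normalization, $w^{1/6}F_{1/2}$ is the harmonic function of Groeneboom et al. (1999). The function $U(5/6,2/3,\cdot)$ is positive and decreasing, so $\xi F_{1/2}'<-3tF_{1/2}$. At $\xi=\xi_{1/2}$ we have $3t=35/12>5/2=n$. The left side of (2.5) is therefore negative.

(iii) By (i), (ii) and Lemma 3.2, we have $M(1/3,\rho)>M(1/3,1)=0$ and $M(1/2,\rho)\le M(1/2,0)<0$. The claim follows by continuity. ∎

### 3.3. Proofs of Theorem 2.1(i) and Theorems 2.2–2.4

Fix $\rho$, let $\kappa\in[1/3,1/2]$ be *any* zero of $M(\cdot,\rho)$, and let $h$ be the corresponding profile. Put
$$\ell=(w^2+x^6)^{1/6},\qquad\omega=1+p^2/\ell^4,\qquad\mathcal V^p=h_x^2+2\rho p\,h_xh_w+p^2h_w^2\ \ge0 .$$

**Lemma 3.5.** *The profile extends continuously to $w=0$ and has the following properties.*

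*(i) We have $h\asymp\ell^\kappa$ for $x\ge0$ and $h\asymp w\ell^{\kappa-3}$ for $x\le0$. Moreover,*
$$h_w\asymp\ell^{\kappa-3},\qquad|h_x|+\ell|h_{xx}|+\ell^3|h_{wx}|\le C\ell^{\kappa-1}.$$

*(ii) Suppose that $\rho>0$. Then $-h_{ww}\ge\ell^{\kappa-6}/C$, and $\mathcal L^ph=h_{ww}(p-p^*)^2$ with $p^*=-\rho h_{wx}/h_{ww}$. The function $p^*$ is smooth for $w>0$ and up to $\{w=0,\ x<0\}$. As $w\downarrow0$, we have $(p^*)^2h_{ww}\to0$ locally uniformly in $x>0$.*

*(iii) There is $m>0$ such that, for all $p$,*
$$\mathcal V^p-\ell^\kappa\mathcal L^ph\ge m\,\ell^{2\kappa-2}\omega .\tag{3.9}$$

*Proof.* By homogeneity, we may work on the arc $\ell=1$, whose ends are $(0,-1)$ and $(0,1)$. Write $f_\pm$ for $f$ on the two sides, and recall that $f_\pm'/f_\pm=1/Q_\pm$.

(i) By (3.5), $f_-$ is analytic at $0$, with $f_-(0)=0<f_-'(0)$ and $f_-''(0)=-\rho^2n^2f_-'(0)$. Since $Q_+(0+)=1/\Lambda$, both $f_+$ and $f_+'$ have finite positive limits at $0$. The function $\gamma$ is bounded by (G1), so (3.1) gives the remaining estimates.

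(ii) Here $G$ is positive and analytic, so $h$ is smooth and $h_{ww}<0$ for $w>0$. The formula for $f_-''(0)$ extends this to the end $(0,-1)$.

At the other end, $Y\ge0$ and $zY\to0$. By (G3), $G(Y)\ge1/(C(1+Y))$ for $Y\ge0$. Hence $\gamma/z\to\infty$, and so $h_{ww}\to-\infty$. Since $(p^*)^2h_{ww}=\rho^2h_{wx}^2/h_{ww}$ and $h_{wx}$ is bounded, the claims follow.

(iii) Both terms on the left of (3.9) are nonnegative. By Proposition 3.3 and (3.1), $h_x$ has a positive lower bound on the arc outside any neighborhood of $(0,-1)$.

If $\rho<1$, then $\mathcal V^p\ge(1-\rho)(h_x^2+p^2h_w^2)$. This proves (3.9) except when $(w,x,p)$ is near $(0,-1,0)$. There $\mathcal L^ph$ is continuous, and $\mathcal L^0h(0,-1)=-f_-'(0)<0$, so (3.9) holds there too.

If $\rho=1$, then $\mathcal V^p=(h_x+ph_w)^2$, and the maximizer in (3.2) is $q=-Y/n$. Therefore
$$h_x+p^*h_w=\frac{2h_x+x^2h_w}n ,$$
which has a positive lower bound on the whole arc. Since $p^*$ and $h_w$ are bounded and $-\mathcal L^ph\ge(p-p^*)^2/C$, inequality (3.9) follows. ∎

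We now bend the profile. The operator $\mathcal A^p-\mathcal L^p$ contains no $\partial_{ww}$ term. Lemma 3.5(i) therefore gives, for $\ell\le1$ and all $p$,
$$\mathcal A^p(h\pm h^2)=(1\pm2h)\,\mathcal L^ph\pm2\mathcal V^p+O(\ell^{\kappa-1}\omega).\tag{3.10}$$
Because $\kappa<1$, the error term is small compared with the right side of (3.9) near the origin.

Choose $\delta\in(0,1)$ so small that $\hat b\ge1/2$ on $[-2\delta,2\delta]$ and that the following hold on $D=\{w>0,\ \ell<\delta\}$:

* $h\le1/4$;
* the error term in (3.10) is at most $\frac m4\ell^{2\kappa-2}\omega$ in absolute value;
* $\frac m4\ell^{2\kappa-2}\ge2$.

Let $\chi(x)=\eta\big((|x|-\delta/2)^+\big)^3$, with $\eta>0$ so small that $|\mathcal A^p\chi|\le1$ for $|x|\le\delta$. Note that $\mathcal A^p\chi$ does not depend on $p$.

**Proposition 3.6.** *Let $T>0$. There is $C$ such that, whenever $\ell(w,x)\le\delta/2$, every admissible strategy satisfies*
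$$\mathbb E\big[1-e^{-\lambda\tau_0}\big]+\mathbb P(\tau_0>T)\le C\,h(w,x).$$

*Proof.* Let $\overline h=h-h^2+\chi$. On $D$, we have
$$(1-2h)\mathcal L^ph-2\mathcal V^p\le-\tfrac12\big(\mathcal V^p-\ell^\kappa\mathcal L^ph\big)\le-\tfrac m2\ell^{2\kappa-2}\omega .$$
By (3.10), $\mathcal A^p\overline h\le-1$ on $D$ for all $p$. Also, $\overline h\ge0$ on $\overline D$, and $\overline h$ has a positive minimum on the closed arc $\{\ell=\delta,\ w\ge0\}$.

Let $\tau\le\tau_0$ be the exit time from $D$. Itô's formula, localization and Fatou's lemma give
$$\mathbb E\tau+\mathbb E\,\overline h(W_\tau,X_\tau)\le\overline h(w,x)\le h(w,x).$$
On $\{\tau<\tau_0\}$, the exit point lies on the arc. Hence $\mathbb E\tau+\mathbb P(\tau<\tau_0)\le Ch(w,x)$. To finish, note that
$$\mathbb E\big[1-e^{-\lambda\tau_0}\big]\le\lambda\,\mathbb E\tau+\mathbb P(\tau<\tau_0),\qquad\mathbb P(\tau_0>T)\le\frac{\mathbb E\tau}T+\mathbb P(\tau<\tau_0).\qquad∎$$

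**Proposition 3.7.** *Let $T>0$. There is $C$ such that, whenever $\ell(w,x)\le\delta/2$, some admissible strategy satisfies $\mathbb P(\tau_0>T)\ge h(w,x)/C$.*

*Proof.* *Step 1: a feedback control.* Let $0<\varepsilon<\ell(w,x)$ and $D_\varepsilon=D\cap\{\ell>\varepsilon\}$. We construct a Lipschitz function $p$ on $\overline{D_\varepsilon}$ that vanishes near the segment $J=\{0\}\times[\varepsilon,\delta]$ and satisfies
$$3\mathcal L^ph+\mathcal V^p\ge-\tfrac m2\ell^{2\kappa-2}\quad\text{on }D_\varepsilon.\tag{3.11}$$

If $\rho>0$, multiply $p^*$ by a smooth cutoff with values in $[0,1]$ that equals $0$ near $J$ and $1$ outside a small neighborhood of $J$. Then $\mathcal L^ph=0$ outside that neighborhood, and $|\mathcal L^ph|\le(p^*)^2|h_{ww}|$ inside it. By Lemma 3.5(ii), inequality (3.11) holds if the neighborhood is small enough.

If $\rho=0$, let $\nu=-\mathcal L^0h$. By (3.2) and the proof of Proposition 3.4, $\nu$ is a positive multiple of $|x|^{\kappa-2}(1-z/z_0)^+$ for $x<0$, and it vanishes for $x\ge0$. Moreover, $h_{ww}=0$ wherever $\nu>0$. Take $p=K\nu\ell^{1-\kappa}/h_w$. Then $\mathcal L^ph=-\nu$, and
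$$3\mathcal L^ph+\mathcal V^p\ge-3\nu+K^2\nu^2\ell^{2-2\kappa}\ge-\frac9{4K^2}\,\ell^{2\kappa-2}.$$
So (3.11) holds for a large constant $K$.

*Step 2: leaving the neighborhood of the origin.* By (3.9) and (3.11),
$$(1+2h)\mathcal L^ph+2\mathcal V^p\ge3\mathcal L^ph+\mathcal V^p+m\ell^{2\kappa-2}\omega\ge\tfrac m2\ell^{2\kappa-2}\omega .$$
By (3.10), the bounded function $\underline h=h+h^2-\chi$ therefore satisfies $\mathcal A^p\underline h\ge1$ on $D_\varepsilon$.

Extend $p$ to a bounded Lipschitz function on $\mathbb R^2$, so that the controlled system has a strong solution. Let $\tau$ be its exit time from $D_\varepsilon$. Itô's formula gives $\mathbb E\tau<\infty$ and $h(w,x)\le\mathbb E\,\underline h(W_\tau,X_\tau)$.

The process cannot exit through $J$, because $dW=(rW+X)\,dt$ with $rW+X>0$ near $J$. On $\{0\}\times[-\delta,-\varepsilon]$ we have $\underline h\le0$. On the inner arc we have $\underline h\le C\varepsilon^\kappa$, and on the outer arc we have $\underline h\le1$. Define
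$$\Sigma=\{\ell=\delta,\ w\ge0,\ \underline h\ge0\}.$$
For $\varepsilon$ small enough, we obtain
$$\mathbb P\big((W_\tau,X_\tau)\in\Sigma\big)\ge h(w,x)-C\varepsilon^\kappa\ge\tfrac12h(w,x).$$

*Step 3: remaining solvent.* The set $\Sigma$ is compact, does not depend on $\varepsilon$ and does not contain $(0,-\delta)$. So there is $w_*>0$ such that every point of $\Sigma$ has $x\ge\delta/2$ or $w\ge w_*$.

After $\tau$, take $p=0$. Consider the event that $X$ enters $[\delta/2,\delta]$ within time $w_*/(4\delta)$ without visiting $-2\delta$, and then stays in $(0,2\delta)$ for a further time $T$. Since $X$ is nondegenerate on $[-2\delta,2\delta]$, the probability of this event has a positive lower bound, uniformly over starting points in $[-\delta,\delta]$. If the exit point lies in $\Sigma$ and this event occurs, then wealth stays positive through time $T$. ∎

*Proof of Theorem 2.1(i) and Theorems 2.2–2.4.* We have $1-\psi\ge(1-e^{-\lambda})v_1$. Propositions 3.6 and 3.7 therefore show that $1-\psi(w,-x)$ and $v_T(w,-x)$ are comparable to $h(w,x)$ near the origin.

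In particular, $1-\psi(w,0)\asymp w^{\kappa/3}$ for small $w$. This holds for every zero $\kappa$ of $M(\cdot,\rho)$, so the zero is unique. Propositions 3.3 and 3.4 now give Theorem 2.4 and all of Theorem 2.3 except for continuity and monotonicity.

The graph of $\kappa(\cdot)$ is the zero set of $M$, which is compact, so $\kappa(\cdot)$ is continuous. If $\rho<\rho'$, then $M(\kappa(\rho'),\rho)>0>M(1/2,\rho)$, and hence $\kappa(\rho)>\kappa(\rho')$.

Lemma 3.5(i) shows that $h(w,-c)\asymp H(w,c)$. This proves Theorems 2.1(i) and 2.2(i).

For Theorem 2.2(ii), take $a=0$, $b=\sigma=1$ and $r=\mu=0$. Brownian scaling gives $v_T(1,0)=v_1(T^{-3/2},0)$, which is comparable to $T^{-\kappa/2}$ for large $T$. Monotonicity in $T$ extends this to all $T\ge1$. ∎

### 3.4. Proof of Theorem 2.1(ii)

Let $u(w,x)=1-\psi(w,-x)=\sup_\pi\mathbb E[1-e^{-\lambda\tau_0}]$. This function is nondecreasing in $w$. By the comparison theorem for one-dimensional diffusions, it is also nondecreasing in $x$.

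The next lemma adapts the classical use of fair bets to reach a goal (Dubins and Savage 1965). Given a stopping time $\tau$ and a wealth process $W$, write $V=1-e^{-\lambda(\tau_0-\tau)}$, where $\tau_0$ now denotes the first zero of $W$ after $\tau$.

**Lemma 3.8.** *Let $W'$ be a wealth process from time $\tau$ onward, with the same net income as $W$, and define $V'$ in the same way. Let $\zeta$ be $\mathcal F_\tau$-measurable with values in $[0,1]$, and suppose that $\zeta=0$ unless $\tau<\infty$, $W_\tau>0$ and $W'_\tau>0$. Then*
$$\sup\mathbb E[\zeta V]\ge\mathbb E\big[\zeta\min(1,W_\tau/W'_\tau)\,V'\big],$$
*where the supremum is over the strategies for $W$ after $\tau$.*

*Proof.* Let $p'$ be the control of $W'$. Where $W_\tau\ge W'_\tau$, use $p'$. Elsewhere, fix $\eta\in(0,1)$ and let $\Delta=W'-W$. Use the control $p'+N$ until the time $\tau_N$ at which $\Delta$ leaves $\big(0,\ \Delta_\tau+(1-\eta)W_\tau\big)$, and use $p'$ afterward.

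Up to $\tau_N$, the gap $\Delta$ is a diffusion with drift $r\Delta-N\theta$ and volatility $\sqrt2N$. Condition on $\mathcal F_\tau$ and let $N\to\infty$. Then $\tau_N\to\tau$ in probability, and the probability that $\Delta_{\tau_N}=0$ tends to
$$\frac{(1-\eta)W_\tau}{\Delta_\tau+(1-\eta)W_\tau}\ge(1-\eta)\frac{W_\tau}{W'_\tau}.$$

On $[\tau,\tau_N]$, we have $W_t\ge\eta W_\tau+W'_t-W'_\tau$. The process $W'$ is continuous and does not depend on $N$, so $W$ stays positive on this interval with probability tending to one.

If $W$ stays positive and $\Delta_{\tau_N}=0$, then $V=V'$, and this event belongs to $\mathcal F_{\tau_N}$. By the right-continuity of martingales, $\mathbb E[V'\mid\mathcal F_{\tau_N}]\to\mathbb E[V'\mid\mathcal F_\tau]$ in probability. The claim follows by letting $N\to\infty$ and then $\eta\downarrow0$. ∎

**Proposition 3.9.** *Let $\alpha=\kappa/3$. For $0<w<w'$ and $x\in\mathbb R$,*
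$$u(w',x)-u(w,x)\le C(w'-w)(w')^{\alpha-1}\le C(w'-w)^\alpha .$$

*Proof.* Let $W'$ start from $w'$, with an arbitrary control $p'$ and ruin time $\tau_0'$. For a small constant $w_1>0$, define
$$\tau=\tau_0'\wedge\inf\big\{t:\ W'_t\ge w_1\ \text{ or }\ X_t\le(W'_t)^{1/3}\big\},\qquad\vartheta_t=\frac{w'-w}{w'}\exp\Big(-\int_0^t\frac{X_s}{W'_s}\,ds\Big).$$
Before $\tau$ we have $X>0$, so $0\le\vartheta_t\le\vartheta_0<1$. By the product rule, $W=(1-\vartheta)W'$ is, up to time $\tau$, the wealth process that starts from $w$ with control $(1-\vartheta)p'$. In particular, the two individuals have the same ruin time on $\{\tau=\tau'_0\}$.

Apply Lemma 3.8 with $\zeta=e^{-\lambda\tau}\mathbf 1_{\{\tau<\tau_0'\}}$. It gives
$$u(w,x)\ge\mathbb E\big[1-e^{-\lambda\tau_0'}\big]-\mathbb E\big[\vartheta_\tau V';\ \tau<\tau_0'\big].\tag{3.12}$$

We claim that $\mathbb E[V'\mid\mathcal F_\tau]\le C(W'_\tau)^\alpha$ on $\{\tau<\tau_0'\}$. This is clear if $W'_\tau\ge w_1$. Otherwise $X_\tau\le(W'_\tau)^{1/3}$, and restarting $X$ from $(W'_\tau)^{1/3}$ can only delay ruin. If $w_1$ is small, the restarted process begins in $\{\ell\le\delta/2\}$. The supermartingale argument of Proposition 3.6, applied conditionally on $\mathcal F_\tau$, then proves the claim.

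Finally, let $y=p'/W'$. Before $\tau$, the drift of $\vartheta(W')^\alpha$, divided by its value, is
$$\alpha r+\alpha\theta y-\alpha(1-\alpha)y^2-(1-\alpha)\frac X{W'} .$$
The sum of the first three terms is bounded above uniformly in $y$, while $X/W'\ge w_1^{-2/3}$. So the drift is negative if $w_1$ is small. By Fatou's lemma,
$$\mathbb E\big[\vartheta_\tau(W'_\tau)^\alpha;\ \tau<\tau_0'\big]\le(w'-w)(w')^{\alpha-1}.$$
Insert these bounds in (3.12), and take the supremum over $p'$. ∎

**Proposition 3.10.** *Let $I$ be a compact interval on which $\hat b>0$. Then $u(w,x')-u(w,x)\le C(x'-x)^\kappa$ for all $w>0$ and all $x<x'$ in $I$.*

*Proof.* We first show that $u\le Ch$ on $(0,\infty)\times I$. Near the origin, this is Proposition 3.6. For small $w$ and $x\le-\delta/4$, monotonicity gives $u(w,x)\le u(w,-\delta/4)\le Cw\le Ch(w,x)$. At all remaining points, $h$ is bounded below.

Choose $L_0>0$ so that $\hat b>0$ on the closed $L_0$-neighborhood of $I$. Let $\varepsilon=x'-x$, $\ell=\ell(w,x')$ and $L=\min(\ell/4,L_0)$. Then
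$$u(w,x')\le\min(1,C\ell^\kappa)\le CL^\kappa,$$
so we may assume that $\varepsilon<L$.

Starting from $(w,x)$, take $p=0$ until the exit time $\tau$ of $X$ from $(x-L,x')$. The usual exit estimates for a nondegenerate diffusion give
$$\mathbb P(X_\tau\ne x')\le C\varepsilon/L,\qquad\mathbb E\tau\le C\varepsilon L .$$
Let $Z=w^{-1}\int_0^\tau X_t^-\,dt$. On the event $\{X_\tau=x',\ Z<1\}$, ruin has not occurred by time $\tau$, and $W_\tau\ge(1-Z)w$.

On this event, let $W'$ start from $w$ at time $\tau$ and follow an arbitrary strategy for the initial point $(w,x')$, driven by the shifted Brownian motions. Lemma 3.8 gives
$$u(w,x)\ge u(w,x')\,\mathbb E\big[e^{-\lambda\tau}(1-Z)^+;\ X_\tau=x'\big].$$
Hence
$$u(w,x')-u(w,x)\le u(w,x')\big(\mathbb P(X_\tau\ne x')+\lambda\,\mathbb E\tau+\mathbb EZ\big).$$

The first two terms contribute at most $C\varepsilon L^{\kappa-1}\le C\varepsilon^\kappa$. The third vanishes unless $x<L$. In that case $x'<\ell/2$, so Lemma 3.5(i) gives $h(w,x')\le Cw\ell^{\kappa-3}$. Also $X^-\le2\ell$ before $\tau$. The third term therefore contributes at most
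$$C\ell^{\kappa-2}\varepsilon L\le C\varepsilon\ell^{\kappa-1}\le C\varepsilon^\kappa.\qquad∎$$

Propositions 3.9 and 3.10 prove the estimate in Theorem 2.1(ii). By part (i), we have $u(0+,0)=0$, $u(w,0)\asymp w^{\kappa/3}$ and $u(0+,x)\asymp x^\kappa$ for small positive $w$ and $x$. So neither exponent can be increased. ∎

## 4. Summary and Conclusions

When net consumption diffuses through zero, the minimum probability of lifetime ruin is singular at the break-even point. We found the order of this singularity and showed that it gives the optimal Hölder regularity. The order depends only on the correlation between net consumption and the stock. In the Brownian model, the exponent in wealth is $1/6$ without investment, slightly smaller with an uncorrelated stock, and $1/9$ with a perfectly correlated one.

The proofs used a matching argument for ordinary differential equations (Section 3.2), verification with the barriers $h\pm h^2$ (Section 3.3), and imitation strategies (Section 3.4). They required no prior smoothness of $\psi$.

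We have not shown that the ratio $(1-\psi(w,-x))/h(w,x)$ converges at the origin, nor that $\psi$ is twice differentiable for $w>0$. We also do not know whether $\kappa(\rho)$ has a closed form for any $0<\rho<1$.

## References

Armstrong, S. N. and M. Trokhimtchouk (2010), Long-time asymptotics for fully nonlinear homogeneous parabolic equations, *Calculus of Variations and Partial Differential Equations*, 38: 521–540.

Armstrong, S. N. and O. Zeitouni (2016), Local asymptotics for controlled martingales, *Annals of Applied Probability*, 26 (3): 1467–1494.

Aurzada, F. and T. Simon (2015), Persistence probabilities and exponents, in *Lévy Matters V*, Springer; arXiv:1203.6554.

Azéma, J. and M. Yor (1979), Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII*, Springer, 90–115.

Bayraktar, E., X. Hu, and V. R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, *Insurance: Mathematics and Economics*, 49: 194–206.

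Bayraktar, E., K. S. Moore, and V. R. Young (2008), Minimizing the probability of lifetime ruin under random consumption, *North American Actuarial Journal*, 12 (4): 384–400.

Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, *Finance and Stochastics*, 15: 785–818; arXiv:0704.2244.

Browne, S. (1995), Optimal investment policies for a firm with a random risk process: Exponential utility and minimizing the probability of ruin, *Mathematics of Operations Research*, 20 (4): 937–958.

Dubins, L. E. and L. J. Savage (1965), *How to Gamble If You Must*, McGraw-Hill, New York.

Duffie, D., W. Fleming, H. M. Soner, and T. Zariphopoulou (1997), Hedging in incomplete markets with HARA utility, *Journal of Economic Dynamics and Control*, 21: 753–782.

El Karoui, N. and M. Jeanblanc-Picqué (1998), Optimization of consumption with labor income, *Finance and Stochastics*, 2: 409–440.

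Goldman, M. (1971), On the first passage of the integrated Wiener process, *Annals of Mathematical Statistics*, 42: 2150–2155.

Groeneboom, P., G. Jongbloed, and J. A. Wellner (1999), Integrated Brownian motion, conditioned to be positive, *Annals of Probability*, 27: 1283–1303.

He, H. and H. F. Pagès (1993), Labor income, borrowing constraints, and equilibrium asset prices, *Economic Theory*, 3: 663–696.

Hwang, H. J., J. Jang, and J. J. L. Velázquez (2014), The Fokker–Planck equation with absorbing boundary conditions, *Archive for Rational Mechanics and Analysis*, 214: 183–233.

Isozaki, Y. and S. Watanabe (1994), An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion, *Proceedings of the Japan Academy, Series A*, 70: 271–276.

Jansons, K. M. and P. D. Metcalfe (2007), Optimally coupling the Kolmogorov diffusion, and related optimal control problems, *LMS Journal of Computation and Mathematics*, 10: 1–20.

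Kim, K. and M. Weidner (2026), Sharp regularity near the grazing set for kinetic Fokker–Planck equations, arXiv:2603.04121.

McKean, H. P. (1963), A winding problem for a resonator driven by a white noise, *Journal of Mathematics of Kyoto University*, 2: 227–235.

Olver, F. W. J., D. W. Lozier, R. F. Boisvert, and C. W. Clark, eds. (2010), *NIST Handbook of Mathematical Functions*, Cambridge University Press.

Sinai, Ya. G. (1992), Distribution of some functionals of the integral of a random walk, *Theoretical and Mathematical Physics*, 90: 219–241.

Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, *North American Actuarial Journal*, 8 (4): 105–126.
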